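# Limits of Stable Sparse Encoding with Multiple Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse encoders such as nonnegative orthogonal matching pursuit (NOMP) can be unstable under small data variations. Lin and Kung proposed to use several dictionaries, so that few inputs are unstable for a majority of them. We determine how many dictionaries are needed to eliminate such inputs. We allow any finite dictionaries and any encoders that represent every unit vector of $\mathbb R^m$ within error $\delta\in(0,1)$ by a nonnegative combination of at most $k$ atoms, where $2\le k\le m$. If stability means an unchanged support, the number is $2\max\{0,\,m-k/(1-\delta^2)\}$, up to an additive term bounded in terms of $\delta$ alone. It is exactly $2(m-k)+3$ when $\delta^2<1/(k+1)$. If stability means a continuous code, it is exactly $2\lceil m/k\rceil-1$. The lower bound for supports rests on an extension of Lebesgue's covering theorem to sets that lie near $k$-dimensional subspaces.

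## 1. Introduction

We study ensembles of sparse encoders, in which each input is encoded with several dictionaries and the resulting predictions are combined by a vote. Lin and Kung (2014) proved that NOMP keeps the support of an exactly sparse input under small noise, provided the dictionary is sufficiently incoherent. For the instability that remains, they proposed such an ensemble (their Section 3.4). Different dictionaries should be unstable in different places, so most of them should be stable at a given input. Their experiments use seven dictionaries.

How far this remedy can go is not obvious. Independently trained dictionaries may share unstable inputs by accident, and one could hope to separate their unstable sets by designing them jointly. Larger dictionaries, better algorithms, or a greater tolerance for reconstruction error might also help.

In this work, we allow all of these and find the limit. Call an ensemble *majority stable* if every unit vector of $\mathbb R^m$ is a stable input for more than half of its encoders. For nonnegative $k$-sparse encoders with error at most $\delta$ on all unit vectors, $2\le k\le m$, we have three findings:

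- **Supports.** Any $m+1-\lfloor k/(1-\delta^2)\rfloor$ encoders share an input at which all their supports are unstable. This is exact for $\delta^2<1/(k+1)$, and sharp up to an additive $O_\delta(1)$ for every $\delta$. At a fixed accuracy, codes with $k=o(m)$ therefore need $(2-o(1))m$ dictionaries.

- **Codes.** Any $N<m/k$ encoders share an input at which all their codes jump. We determine the unavoidable loss of coefficient mass within a factor of three. For continuity of the code, exactly $2\lceil m/k\rceil-1$ dictionaries are needed.

- **Pursuit.** When they are applied directly to the input, and any $k$ atoms are linearly independent, OMP and NOMP both need exactly $2m-1$ dictionaries for stable supports. This number also suffices for NOMP with the sign splitting of Lin and Kung.

These are statements about all inputs and about encodings, not about classification accuracy on natural images. Section 5.2 gives a consequence for uniformly random inputs.

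## 2. Related Work

Stability guarantees for sparse coding usually concern one dictionary, and assume incoherence together with sparsity or a margin at the input (Donoho et al., 2006; Mehta & Gray, 2012; Lin & Kung, 2014). Isoperimetry shows that a single classifier has many inputs near its decision boundary (Fawzi et al., 2018). It does not force the boundaries of different classifiers to meet.

For $k=1$, our question is classical dimension theory. Lebesgue's covering theorem gives the lower bound, and the shifted grids of Kolmogorov (1957) and Ostrand (1965) give a stable majority. Vander Woude et al. (2022) study the related problem of stable rounding. For $k>1$, a region of constant support may be long in $k-1$ directions, so Lebesgue's theorem does not apply.

The closest result for long regions that we know is due to Karasev (2013), who answered a question of Matoušek and Přívětivý: a cube colored with few colors has a monochromatic component of large volume. Comparing volumes gives information on our regions when $\delta$ is small in terms of $m$. The waist inequality of Gromov (2003) also measures size by volume. If regions need only be close to some $(k-1)$-dimensional complex, about $m/k$ of them cover the sphere (Gromov, 1988; Balitskiy & Berdnikov, 2022). Our count for continuous codes is a form of this last phenomenon, to which we add the majority version and the size of the jump.

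We borrow three further tools. Positive eigenspaces of averaged quadratic forms are used to study systems of quadratic inequalities (Agrachev & Lerario, 2012). Thresholding at an order statistic is standard in the theory of nonlinear widths (Stesin, 1975). Lemma 3 adapts the spectral tetris and modulation construction of Casazza et al. (2011). To our knowledge, the covering bound of Theorem 1, with its sharp tradeoff between $k$ and $\delta$, is new.

## 3. Limits on Stability with Multiple Dictionaries

Throughout, $\mathbb S$ is the unit sphere of $\mathbb R^m$, $2\le k\le m$ and $0<\delta<1$. We write $t_+=\max(t,0)$ and
$$\theta=1-\delta^2,\qquad r=\lfloor k/\theta\rfloor\ge k .$$

### 3.1. Nonnegative Sparse Encoders

A *$(k,\delta)$-encoder* consists of a finite dictionary $D$, whose atoms have norm at most one, and a map $z$ such that
$$z(x)\ge0,\qquad \|z(x)\|_0\le k,\qquad \|x-Dz(x)\|_2\le\delta\qquad\text{for all }x\in\mathbb S .$$
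No regularity or efficiency is required of $z$.

This covers the pipeline of Lin and Kung, with $m$ the dimension before splitting. They encode $\sigma(x)=(x_+,(-x)_+)\in\mathbb R^{2m}$ with nonnegative unit atoms. The folding map $(u,v)\mapsto u-v$ sends $\sigma(x)$ to $x$ and their atoms to vectors of norm at most one. It multiplies the error by at most $\sqrt2$. We always measure error after folding.

An input $x$ is *support stable* if $\operatorname{supp}z$ is constant near $x$, and *code stable* if $z$ is continuous at $x$. These are the small-noise forms of the notions in Sections 3.3 and 4 of Lin and Kung. If all nonzero coefficients are at least $z_{\min}$, every change of support is also a jump of at least $z_{\min}$ in the code.

Let $L_{\rm supp}$ and $L_{\rm code}$ be the smallest sizes of a majority stable ensemble of $(k,\delta)$-encoders under the two notions. If any $N$ encoders share an unstable input, then at least $2N+1$ are needed.

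All our lower bounds use the following standard fact.

**Lemma 1.** *If $F:\mathbb S\to\mathbb R^m$ is continuous and $\langle F(x),x\rangle>0$ for all $x$, then $F/\|F\|_2$ is homotopic to the identity. In particular it is onto, so the image of $F$ is not contained in finitely many proper subspaces.*

*Proof.* The segment from $x$ to $F(x)$ avoids the origin, so normalizing it gives the homotopy. A map of degree one is onto. □

### 3.2. Covering the Sphere by Sets Near Subspaces

The *multiplicity* of a cover is the largest number of its sets that share a point. Suppose that $M$ sets meet at $x$, each close to a $k$-dimensional subspace. Together these subspaces can have dimension $Mk$, which suggests only the bound $M\ge m/k$. However, an average of their projections still has trace $k$. It has few large eigenvalues, and these must account for part of $x$. Keeping only the large eigenvalues replaces the product $Mk$ by roughly the sum $M+r$.

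**Theorem 1.** *Let $U_1,\dots,U_n$ be an open cover of $\mathbb S$ with multiplicity at most $M$.*

*(a) If each $U_i$ lies within distance $\delta$ of a $k$-dimensional subspace, then $M\ge m+1-r$.*

*(b) If each $U_i$ lies within distance $\delta$ of a convex cone generated by at most $k$ vectors, then $M\ge m+2-r$.*

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps do not increase dimension. A semialgebraic family with fibers of dimension $q$ over a base of dimension $p$ has dimension $p+q$.

*Proof.* (a) Let $V_i$ be the subspace for $U_i$ and $P_i$ its orthogonal projection, so that $\langle P_ix,x\rangle\ge\theta$ on $U_i$. Let $\Sigma$ be the simplicial complex of probability vectors in $\mathbb R^n$ with at most $M$ nonzero entries. A partition of unity subordinate to the cover is a continuous map $\varphi:\mathbb S\to\Sigma$.

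Put $\lambda=k/(r+1)$, so that $\lambda<\theta$. For $p\in\Sigma$, let
$$A_p=\sum_i p_iP_i ,$$
and let $E_p$ be the sum of the eigenspaces of $A_p$ with eigenvalue greater than $\lambda$. Since $A_p\succeq0$ has trace $k$, we have $\dim E_p\le r$. Define
$$F(x)=(A_{\varphi(x)}-\lambda I)_+\,x ,$$
where the positive part is applied to the eigenvalues. Then $F$ is continuous, $F(x)\in E_{\varphi(x)}$, and
$$\langle F(x),x\rangle\ge\langle A_{\varphi(x)}x,x\rangle-\lambda\ge\theta-\lambda>0 .\tag{1}$$

Consider
$$Y=\{(p,y):p\in\Sigma,\ y\in E_p\cap\mathbb S\}.$$
This set is semialgebraic, because $y\in E_p$ says that $y$ is orthogonal to all eigenvectors of $A_p$ with eigenvalue at most $\lambda$. Its dimension is at most $(M-1)+(r-1)$. Define $f:\mathbb S\to Y$ and $\pi:Y\to\mathbb S$ by
$$f(x)=\big(\varphi(x),F(x)/\|F(x)\|_2\big),\qquad \pi(p,y)=y .$$
By (1) and Lemma 1, $\pi f$ is homotopic to the identity. Hence $\pi$ is onto, and $m-1\le M+r-2$.

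(b) Let $C_i$ be the cone for $U_i$. Choose a $k$-dimensional subspace $V_i\supseteq C_i$ and a unit vector $w_i\in V_i$ with $\langle w_i,c\rangle\ge0$ on $C_i$. If the generators span dimension $k$, a normalized dual basis vector serves as $w_i$. Otherwise, take $w_i$ orthogonal to all of them.

Suppose the claim fails. Then $r\le m$, and we may carry out the construction of (a) with $M=m+1-r$, so that $\dim Y\le m-1$. We will show that $\pi f$ has even degree.

Let $\Omega$ be the set of points $p$ that lie in the interior of an $(m-r)$-simplex of $\Sigma$ and satisfy $\dim E_p=r$. It is open in $\Sigma$. On $\Omega$, the top $r$ eigenvalues are separated from the rest, so $E_p$ varies continuously. The part $Y^\circ$ of $Y$ over $\Omega$ is therefore a bundle of $(r-1)$-spheres. It is an $(m-1)$-manifold and is open in $Y$, while $\dim(Y\setminus Y^\circ)\le m-2$. Since $r\ge2$, each component $Y'$ of $Y^\circ$ is the full bundle over a component $\Omega'$ of $\Omega$.

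We claim that $f(\mathbb S)$ contains no such component. Suppose that it contains $Y'$, and let $p_\nu\in\Omega'$ converge to $p\in\Sigma$. Along a subsequence, $E_{p_\nu}$ converges to an $r$-dimensional subspace $E$. As $f(\mathbb S)$ is compact,
$$\{p\}\times(E\cap\mathbb S)\subseteq f(\mathbb S)\subseteq Y .$$
Thus $E_p=E$ has dimension $r$, and the whole fiber over $p$ lies in $f(\mathbb S)$. It follows that $\Omega'$ is closed as well as open in the interior of its simplex, so it equals that interior.

We may therefore take $p$ to be a vertex $e_i$ of the simplex. There $E_p=V_i$, so $f(x)=(e_i,-w_i)$ for some $x$. This $x$ lies in $U_i$, and $P_ix$ is a positive multiple of $-w_i$. Hence $\langle x,c\rangle\le0$ for all $c\in C_i$, and $\operatorname{dist}(x,C_i)=1>\delta$. This contradiction proves the claim.

For each component $Y'$, the map $f:f^{-1}(Y')\to Y'$ is a proper map of $(m-1)$-manifolds with connected target. It is not onto, so its degree modulo 2 is zero. In homology with $\mathbb Z_2$ coefficients, this says that $f_*[\mathbb S]$ vanishes in $H_{m-1}(Y,Y\setminus\{q\})$ for every $q\in Y^\circ$.

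By the dimension bounds, some $y\in\mathbb S$ has a finite preimage $\pi^{-1}(y)$ contained in $Y^\circ$. By excision, $f_*[\mathbb S]$ vanishes in $H_{m-1}(Y,Y\setminus\pi^{-1}(y))$. Therefore $(\pi f)_*[\mathbb S]$ vanishes in $H_{m-1}(\mathbb S,\mathbb S\setminus\{y\})$. This is impossible for a map homotopic to the identity. □

Nonnegativity is needed for (b). For even $m$ and $k=2$, pull back a fine cover of $\mathbb{CP}^{m/2-1}$ under the Hopf map. This gives sets near planes with multiplicity $m-1$, which attains (a) when $\delta^2<1/3$.

### 3.3. Instability of Supports

**Corollary 2.** *If $N\le m+1-r$, then any $N$ $(k,\delta)$-encoders share a support-unstable input.*

*Proof.* For each encoder $j$ and support $S$, let $U_{j,S}$ be the interior of $\{x:\operatorname{supp}z_j(x)=S\}$. It lies within $\delta$ of the cone generated by the atoms in $S$. For fixed $j$, these sets are disjoint. If there were no common unstable input, they would cover $\mathbb S$ with multiplicity at most $N$, contrary to Theorem 1(b). □

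### 3.4. Instability of Codes

A support can change harmlessly when a coefficient decreases continuously to zero. To exclude this case, we measure the coefficient mass that an arbitrarily small perturbation can erase:
$$\Delta(x)=\limsup_{x'\to x}\ \sum_{i\notin\operatorname{supp}z(x')}z_i(x).$$
If $\Delta(x)>0$, the code jumps at $x$ by at least $\Delta(x)$ in the $\ell_1$ norm.

**Theorem 3.** *Suppose that $K=\lceil m/N\rceil>k$. For any $N$ $(k,\delta)$-encoders, there is an input $x$ with*
$$\Delta_j(x)\ge(1-\delta)(1-k/K)\qquad\text{for all }j=1,\dots,N .$$

*Proof.* Suppose not. Accuracy gives $\langle D_jz_j(u),u\rangle\ge1-\delta$ for all $u\in\mathbb S$. Hence every $u$ has an index $j=j(u)$ and an open neighborhood whose points $x$ satisfy
$$\sum_{i\notin\operatorname{supp}z_j(x)}z_{j,i}(u)<(1-k/K)\,\langle D_jz_j(u),x\rangle .\tag{2}$$
Take a finite subcover, with centers $u_\alpha$ and a subordinate partition of unity $\varphi_\alpha$. Define the continuous maps
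$$v_j(x)=\sum_{\alpha:\,j(u_\alpha)=j}\varphi_\alpha(x)\,z_j(u_\alpha).$$
Let $T_j(x)$ be the sum of all but the $k$ largest entries of $v_j(x)$. Since $z_j(x)$ has at most $k$ nonzero entries, (2) gives
$$T_j(x)\le(1-k/K)\,\langle D_jv_j(x),x\rangle ,\tag{3}$$
with strict inequality for at least one $j$.

Let $\tau_j$ be the $K$-th largest entry of $v_j$, padding with zeros if necessary. Put $y_j=(v_j-\tau_j)_+$ entrywise. This is continuous in $x$ and has at most $K-1$ nonzero entries. Since $(K-k)\tau_j\le T_j$,
$$\|v_j-y_j\|_1\le k\tau_j+T_j\le\frac{T_j}{1-k/K}.\tag{4}$$
The atoms have norm at most one, so (3) and (4) show that $F=\sum_jD_jy_j$ satisfies $\langle F(x),x\rangle>0$. But each $F(x)$ is a combination of at most $N(K-1)<m$ atoms, contrary to Lemma 1. □

## 4. Ensembles That Match the Limits

### 4.1. Stable Supports

Each real number that an encoder rounds creates a place where its support changes. We therefore round as few numbers as possible, and let the coefficients carry the rest of the input. Different encoders use Kolmogorov's shifted grids.

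**Lemma 2.** *Let $m=a+b$ with $a,b\ge1$. Let $P_1,\dots,P_J$ be orthogonal projections of $\mathbb R^a$, of rank at most $k-1$, with $\frac1J\sum_iP_i\succeq\beta I$ for some $\beta>\theta$. For every $L$, there are $L$ $(k,\delta)$-encoders such that each input is support unstable for at most $b+J-1$ of them.*

*Proof.* Write $x=(x',x'')\in\mathbb R^a\times\mathbb R^b$ and $q_i(x)=\|P_ix'\|_2^2$. Define
$$\Phi(x)=(x'',\,q_1-q_J,\dots,q_{J-1}-q_J)\in\mathbb R^{b+J-1}.$$
Encoder $j\in\{1,\dots,L\}$ partitions this space into half-open cubes whose walls lie at the coordinate values $h(\mathbb Z+j/L)$. Only finitely many cubes meet $\Phi(\mathbb S)$.

For each such cube, fix one input mapped into it, and let $i$ maximize $q_i$ at that input. Also fix a nonzero point $u$ in the projection of the cube to $\mathbb R^b$. Every $x$ mapped into the cube satisfies
$$q_i(x)\ge\max_lq_l(x)-2h\ge\beta\|x'\|_2^2-2h .$$
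For small $h$, it follows that
$$\|x-(P_ix',u)\|_2^2\le1-\beta+2h+bh^2\le\delta^2 .$$

The points $(P_ix',u)$ form a bounded subset of the affine space $\operatorname{range}(P_i)\times\{u\}$. Enclose them in the relative interior of a simplex in that space, which has at most $k$ vertices. Use the normalized vertices as the atoms for this cube. All their coefficients are positive, so the support depends only on the cube.

Encoder $j$ can be unstable at $x$ only if a coordinate of $\Phi(x)$ lies in $h(\mathbb Z+j/L)$. Each coordinate does so for at most one $j$. □

We next need a family of projections whose size does not grow with the dimension.

**Lemma 3.** *Let $0<\beta<1$, $s=\min(\beta,1-\beta)$ and $a\ge1$. There are $J<2/s+8$ orthogonal projections of $\mathbb R^a$, of rank at most $\beta a+2$, whose average is $\succeq\beta I$.*

*Proof.* We build orthonormal vectors $g_1,g_2,\dots$ in $\ell_2(\mathbb N)$ from left to right. Append entries $\sqrt s$ to the current vector, on unused coordinates, until its missing squared norm $\rho$ is less than $s$. Finish it with $(\sqrt{\rho/2},\sqrt{\rho/2})$ on the next two coordinates. Start the following vector on the same two coordinates with $(\sqrt{s-\rho/2},-\sqrt{s-\rho/2})$, which is possible since $2s\le1$.

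Each vector occupies an interval of at most $1/s+4$ coordinates, and each coordinate belongs to at most two intervals. The projection $\sum_lg_lg_l^T$ has constant diagonal $s$. Let $G$ be this projection or its complement, whichever has diagonal $\beta$.

Let $B$ be the leading $a\times a$ block of $G$, and let $C$ be the block to its right. At most two intervals cross the cut, so $B-B^2=CC^T$ has rank at most two. Thus all but two eigenvalues of $B$ are 0 or 1, and $\operatorname{rank}B\le\beta a+2$. The projection $P$ onto the range of $B$ satisfies $P\succeq B$.

Choose a power of two $J$ with $1/s+4\le J<2/s+8$. Let $R_i$ be the diagonal matrix that repeats row $i$ of a Hadamard matrix of order $J$ periodically. Averaging $R_iBR_i$ over $i$ removes every entry whose row and column differ modulo $J$. Entries at distance at least $J$ from the diagonal are already zero. The average is therefore $\beta I$, and the projections $R_iPR_i$ have the required properties. □

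**Theorem 4.** *We have $L_{\rm supp}\le2(m-k)+3$, with equality if $\delta^2<1/(k+1)$. For every $\delta\in(0,1)$,*
$$0\ \le\ L_{\rm supp}-1-2\Big(m-\frac{k}{1-\delta^2}\Big)_+\ \le\ \frac{20}{\min(\delta^2,\,1-\delta^2)} .$$

*Proof.* Lemma 2 with $a=k-1$, $J=1$ and $P_1=I$ leaves at most $m-k+1$ unstable encoders at each input. So $2(m-k)+3$ encoders suffice. Corollary 2 gives $L_{\rm supp}\ge2(m+1-r)_++1$. This proves both lower bounds, since $r=k$ when $\delta^2<1/(k+1)$.

Put $\kappa=\min(\theta,1-\theta)\le1/2$. It remains to construct ensembles with at most $(m-k/\theta)_++10/\kappa$ unstable encoders at each input. For $k\le3$, the preceding construction does this. For $k\ge4$, let
$$a=\min\{m-1,\ \lceil(k-3)/\theta\rceil-1\}.$$
Then $a\ge1$ and $\theta a<k-3$. For $\beta$ slightly greater than $\theta$, Lemma 3 gives $J\le2/\kappa+9$ projections of rank at most $k-1$. The count in Lemma 2 is
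$$(m-a-1)+J\le(m-k/\theta)_++3/\theta+2/\kappa+9\le(m-k/\theta)_++10/\kappa .\qquad\square$$

### 4.2. Stable Codes

A code can pass continuously from one atom to another by using both for a while. With $k$ atoms available, this fails only where $k+1$ atoms are tied, which is a condition of codimension $k$.

**Theorem 5.** *We have $L_{\rm code}=2\lceil m/k\rceil-1$. If $K=\lceil m/N\rceil>k$, there are also $N$ $(k,\delta)$-encoders with*
$$\min_j\Delta_j(x)\le3(1-\delta)(1-k/K)\qquad\text{for every }x\in\mathbb S .$$

*Proof.* Theorem 3 applies whenever $N\le\lceil m/k\rceil-1$, which gives the lower bound on $L_{\rm code}$.

For the constructions, fix $K\ge k$ and put $\eta=\min\{\delta,(1-\delta)/2\}$. Take dictionaries of unit atoms, each with at least $K+1$ atoms within distance $\eta$ of every input. We also require general position. Whenever $K+1$ atoms are chosen from each of $t$ dictionaries, the $Kt$ differences from the first atom of each group must have rank $\min(m,Kt)$.

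An arbitrarily small perturbation of finer nets achieves this, since each failure is a proper analytic condition on a connected product of spheres. To see that it is proper, note that any $K$ directions occur as such differences: reflect a generic unit vector in the hyperplanes orthogonal to them.

For one dictionary, let $\tau(x)$ be the $(K+1)$-st largest correlation, and put
$$w_i(x)=(\langle d_i,x\rangle-\tau(x))_+ .$$
The vector $w$ is continuous and has at most $K$ nonzero entries. It vanishes only when the top $K+1$ correlations are equal. By general position, at any input this happens for at most $\lceil m/K\rceil-1$ dictionaries.

If $w(x)\ne0$, obtain $z(x)$ by keeping the $k$ largest entries and scaling their sum to $c=1-\delta+\eta\le1$. Otherwise, give coefficient $c$ to a nearest atom. All atoms used are within $\eta$ of $x$, so the error is at most $1-c+c\eta\le\delta$. For $K=k$, the code is continuous wherever $w\ne0$. This proves the upper bound on $L_{\rm code}$.

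For $K=\lceil m/N\rceil>k$, every input $x$ has $w(x)\ne0$ in one of the $N$ dictionaries. Suppose that an atom $i$ of this code is erased at a sufficiently close input $x'$. By continuity of $w$, the code at $x'$ uses $k$ other atoms, each with weight at least $w_i(x)>0$ in $w(x)$. Hence $i$ has the smallest coefficient in $z(x)$, which is at most $c/k$. Both supports are $k$-subsets of $\operatorname{supp}w(x)$, so at most $K-k$ atoms are erased. Therefore
$$\Delta(x)\le c\min\{1,(K-k)/k\}\le2c(1-k/K)\le3(1-\delta)(1-k/K).\qquad\square$$

## 5. Applying the Limits to NOMP

### 5.1. The Number of Dictionaries

NOMP runs for at most $k$ rounds. In each round it selects the atom with the largest positive correlation with the residual, stopping if there is none, and refits by nonnegative least squares. OMP uses absolute correlations and ordinary least squares. In this subsection the atoms have unit norm, any $k$ of them are linearly independent, ties are broken by index, and the fits are exact.

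**Theorem 6.** *(a) Let OMP or NOMP be applied directly to $x$, with each of $m-1$ dictionaries, and suppose that the error is always less than one. Then the $m-1$ encoders share a support-unstable input.*

*(b) For every $L$ and $\delta$, there are $L$ dictionaries giving error at most $\delta$ such that each input is support unstable for at most $m-1$ of them. This holds for OMP, for NOMP, and for NOMP with sign splitting and nonnegative dictionaries.*

*Proof.* (a) Use the open sets $U_{j,S}$ from Corollary 2. On each of them, $S$ is nonempty and the residual is orthogonal to the atoms in $S$. The first coefficient indexed by $S$ is therefore a linear function of $x$ that does not vanish there. Split $U_{j,S}$ by its sign. Each resulting open set $U$ lies in a half-space $\{\langle w_U,x\rangle>0\}$.

If there were no common unstable input, these sets would cover $\mathbb S$ with multiplicity at most $m-1$. For a subordinate partition of unity, $F=\sum_U\varphi_Uw_U$ would contradict Lemma 1.

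(b) Let $D$ be a fine net of $\mathbb S$ in general position. For sign splitting, use instead a fine net of the nonnegative part of the sphere of $\mathbb R^{2m}$, in general position and with strictly positive entries. We take $D_j=Q_jD$, where the $Q_j$ are rotations close enough to the identity to preserve these properties. The first round leaves a residual smaller than $\delta/\sqrt2$, and later rounds do not increase it. This gives the required accuracy.

For every set of at most $k$ atoms of $D$, list the least-squares coefficients, the correlations of the least-squares residual with all atoms, and the pairwise sums and differences of these correlations. These are finitely many linear forms in the vector being encoded. Their signs determine all selections, the stopping test and the final support. Through the optimality conditions, they also determine the active set of every nonnegative fit. Discard the forms that vanish identically. Encoder $j$ can then be unstable only on hyperplanes with normals $Q_j\nu$, where $\nu$ ranges over a finite set of nonzero vectors.

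The vectors being encoded lie in finitely many subspaces of dimension $m$: one without splitting, and $2^m$ with it. Fix such a subspace, $m$ distinct encoders, and one normal for each. The determinant of the $m$ forms restricted to the subspace is analytic in the rotations. It is not identically zero, since each normal can be rotated to any direction. So the rotations can be chosen to make all these determinants nonzero. No input is then unstable for $m$ encoders. □

Without splitting, OMP and NOMP thus need exactly $2m-1$ dictionaries, whatever $k$ and $\delta$ are. In this respect the nonnegativity constraint gives no advantage. With splitting, the number lies between $2(m+1-r)+1$ and $2m-1$.

### 5.2. The Fraction of Affected Inputs

A common unstable input exists in every subspace of suitable dimension. This limits how quickly voting can reduce the probability of instability.

**Corollary 7.** *Consider $N$ encoders, and define $p$ as follows:*

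1. *$p=N+r-1$ for the supports of $(k,\delta)$-encoders;*
2. *$p=kN+1$ for the codes of $(k,\delta)$-encoders;*
3. *$p=N+1$ for the supports of OMP or NOMP under the assumptions of Theorem 6(a).*

*If $p\le m$ and $0<\varepsilon\le1$, a uniformly random input is within $\varepsilon$ of a common unstable input with probability at least $\frac12(\varepsilon/2)^{p-1}$.*

*Proof.* Restrict the encoders to the unit sphere of a $p$-dimensional subspace. Projecting the atoms onto this subspace increases neither their norms nor the error. Corollary 2 and Theorem 3 then give a common unstable input there in the first two cases. In the third case, use the proof of Theorem 6(a) with the vectors $w_U$ projected.

A cap of Euclidean radius $\varepsilon$ in that sphere has measure at least $\frac12(\varepsilon/2)^{p-1}$ (Ball, 1997). Average over a uniformly random subspace. □

The exponents $kN$ and $N$ in the last two cases cannot be lowered. In the constructions of Theorems 5 and 6, the common unstable inputs lie in finitely many subspaces of those codimensions.

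### 5.3. An Ensemble of Seven Dictionaries

Lin and Kung use $k=20$ and $6\times6$ color patches, so $m=108$. Consider any seven encoders with these parameters and with error at most $\delta<1$ on the whole sphere. By Theorem 3, any four of them share an input at which each loses coefficient mass at least $\frac7{27}(1-\delta)$ under an arbitrarily small perturbation. The perturbation may depend on the encoder.

A majority of continuous codes at every input requires eleven dictionaries. A majority of stable supports at $\delta=1/2$ requires at least 167.

## 6. Conclusion

We have determined how far multiple dictionaries can stabilize nonnegative sparse encoders that are accurate on the whole sphere. Stable supports require $2(m-k/(1-\delta^2))_++O_\delta(1)$ dictionaries, and exactly $2(m-k)+3$ when $\delta^2<1/(k+1)$. Continuous codes require exactly $2\lceil m/k\rceil-1$. The lower bounds hold regardless of dictionary size, coherence and training method.

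We have not determined the additive term at lower accuracy, or the exact count for NOMP with sign splitting. We also do not know whether NOMP can attain the smaller count for continuous codes.
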